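\documentclass{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\biboptions{sort&compress}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\graph}{\mathbf{G}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Post}{Post}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Dead-beat stabilizability of constrained switching systems is decidable for unrestricted feedback and undecidable for mode-independent linear feedback}
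\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when output feedback can bring a discrete-time linear switching system to the origin in a bounded number of steps, for all initial states and all switching sequences accepted by an automaton. The matrices are rational, the measurements are exact, and no bound on the number of steps is given.\\
We first prove that the question is decidable when every causal controller is allowed, whether the modes are measured, partially measured or hidden. When a controller exists, the algorithm returns one that is piecewise linear and has finite memory.\\
We then turn to linear controllers that do not observe the mode. For time-varying controllers the question is undecidable, already with one input, one output and arbitrary switching. For time-invariant controllers of unrestricted order it is undecidable for one fixed automaton, and decidable in polynomial space under arbitrary switching.
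\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A switching system changes its law of motion from one time step to the next, within a finite list of \emph{modes}. Packet losses, varying delays and varying sampling periods all lead to such models. This paper is about \emph{plants} of the form
\begin{equation}
x_{t+1}=A_{\sigma(t)}x_t+B_{\sigma(t)}u_t,\qquad y_t=C_{\sigma(t)}x_t,
\label{eq:plant}
\end{equation}
with state $x_t\in\R^n$, input $u_t\in\R^m$, output $y_t\in\R^\ell$, mode $\sigma(t)\in\{1,\dots,N\}$ and rational matrices. The switching sequence is imposed by the environment and is constrained by an \emph{automaton}: a strongly connected directed graph $\graph(V,E)$ whose edges are labeled by modes. A sequence is \emph{accepted} if it is read along a path of $\graph$, starting from any node. One node with $N$ loops gives \emph{arbitrary switching}.

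An autonomous system $x_{t+1}=A_{\sigma(t)}x_t$ is \emph{dead-beat stable} if all its trajectories are zero after a common number of steps. Philippe, Millerioux and Jungers settled the analysis of this property, extending a test of Gurvits for arbitrary switching.

\begin{theorem}[\cite{PMJ}, Section 3]
\label{thm:pmj}
An autonomous system with $n$ states, constrained by $\graph(V,E)$, is dead-beat stable if and only if the matrix product along every path of length $n|V|$ is zero. This can be tested in polynomial time.
\end{theorem}

Their motivation is dead-beat \emph{stabilizability}, and their case study is a design problem. Theorem~\ref{thm:pmj} verifies a given linear design, but it does not say whether a design exists. We determine when this second question can be decided.

To describe what is known about the mode, we fix a map $h$ from the modes to a finite set of \emph{symbols}. The controller receives $y_t$ and $h(\sigma(t))$ before choosing $u_t$. The modes are measured if $h$ is injective and hidden if $h$ is constant.

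\begin{definition}
\label{def:controllers}
A \emph{causal controller} is any sequence of maps
\[
u_t=\kappa_t\big(y_0,\dots,y_t,\ h(\sigma(0)),\dots,h(\sigma(t))\big).
\]
It is \emph{dead-beat}, with \emph{settling time} $T$, if $x_T=0$ for every $x_0$ and every accepted sequence. We always switch the input off from time $T$ on, so that the state stays at zero.

A \emph{linear time-varying} (LTV) controller is a causal controller of the form $u_t=\sum_{s\le t}K_{t,s}y_s$, with real matrices $K_{t,s}$. A \emph{linear time-invariant} (LTI) controller is a real system
\begin{equation}
\xi_{t+1}=A_c\xi_t+B_cy_t,\qquad u_t=C_c\xi_t+D_cy_t
\label{eq:lti}
\end{equation}
of any finite order. It is dead-beat if the closed loop, with state $(x_t,\xi_t)$, is dead-beat stable. Controllers in these two linear classes do not use the symbols.
\end{definition}

Table~\ref{tab:results} lists our results. In each case the problem is to decide whether a dead-beat controller of the given class exists. The largest class turns out to be decidable, while its linear subclasses in general are not.

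\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Controllers & Arbitrary switching & Constrained switching\\ \hline
All causal controllers, any $h$ & decidable (Theorem~\ref{thm:main}) & decidable (Theorem~\ref{thm:main})\\
LTV, mode-independent & undecidable (Theorem~\ref{thm:ltv}) & undecidable (Theorem~\ref{thm:ltv})\\
LTI, mode-independent & decidable (Theorem~\ref{thm:arb}) & undecidable (Theorem~\ref{thm:lti})
\end{tabular}
\caption{Existence of a dead-beat output feedback controller.}
\label{tab:results}
\end{table}

With hidden modes, a controller can learn about the mode from the output, and its inputs affect what it learns. Two examples show that this takes the problem outside linear control.

\begin{example}
\label{ex:nonlinear}
Let $x_{t+1}=\sigma(t)^2x_t+u_t$ and $y_t=(x_t,\ \sigma(t)x_t)$, with arbitrary hidden switching in $\{1,2,3\}$. The law $u=-(y^{(2)})^2/y^{(1)}$, with $u=0$ when $y^{(1)}=0$, has settling time $1$. No LTV controller is dead-beat. Indeed, under such a controller $x_{t+1}$ is a quadratic polynomial in $\sigma(t)$ with leading coefficient $x_t$. If $x_t\neq0$, one of the three modes gives $x_{t+1}\ne0$.
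\end{example}

\begin{example}
\label{ex:notsubspace}
Let the state $x=(x^{(1)},x^{(2)})$ be measured and the modes be hidden. The automaton has nodes $a^+,a^-,b^+,b^-,c$ and the following edges:
\[
a^\pm\to b^\pm:\ x\mapsto(x^{(1)},\pm x^{(2)}),\qquad
b^\pm\to c:\ x\mapsto(\pm x^{(1)}+u,\,0),\qquad
c\to a^\pm:\ x\mapsto x .
\]
Suppose the controller knows that the current node is $a^+$ or $a^-$. The first step reveals the sign exactly when $x^{(2)}\neq0$, and the sign is needed to cancel a nonzero $x^{(1)}$ in the second step. The states that can be brought to zero in two steps thus form the set $\{x^{(2)}\neq0\}\cup\{0\}$, which is neither open nor closed.
\end{example}

Because of Example~\ref{ex:notsubspace}, the usual argument that an increasing chain of subspaces must stop is not available. We replace it by two facts. Successful strategies can be added together with a generic weight, even though they are nonlinear. Moreover, the sets that are closed under such generic sums satisfy an ascending chain condition.

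The closest decidability results that we know assume that the switching sequence is known. Babaali and Egerstedt decide observability and controllability along all switching sequences \cite{BE03}, and Jungers, Kundu and Heemels treat data losses governed by an automaton \cite{JKH}. The use of inputs to tell hidden modes apart is studied in \cite{BE04,BBS,ELMC}. The difficulty of deciding whether a controller exists is pointed out in \cite{JDD} for systems with switching delays, and the role of memory in asymptotic stabilization is examined in \cite{ADG}. Fiacchini and Mill\'erioux \cite{FM} study a different notion of dead-beat stabilizability, in which the switching sequence is the control variable. For piecewise linear systems with state-dependent switching, questions with a fixed horizon are decidable \cite{Sontag}, while null controllability with a free horizon is not \cite{BT99}.

On the linear side, simultaneous pole placement for generic families of plants goes back to Ghosh and Byrnes \cite{GB}. Blondel and Gevers showed that no finite rational criterion characterizes the simultaneous stabilizability of three plants \cite{BG}; this concerns the form of a criterion and does not exclude an algorithm. Static output feedback stabilization was recently shown to be NP-hard \cite{Lof,ACNT}. To our knowledge, none of the four theorems in Table~\ref{tab:results} appears in the literature.

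Section~\ref{sec:causal} treats causal controllers and contains the decision algorithm. Section~\ref{sec:linear} treats linear controllers. It also shows that simultaneous dead-beat control of finitely many LTI plants by one LTI controller is undecidable.

\subsection*{Notations}
For an edge $e$, we write $A_e,B_e,C_e,h(e)$ for the data attached to its label. The length of a path is its number of edges. A \emph{free response} is a trajectory with zero input. The vectors $\eb_i$ form the canonical basis, $\one$ is their sum, and $E_{ij}=\eb_i\eb_j^\top$. The indeterminate $\zeta$ stands for the unit delay. A set of square matrices is \emph{nilpotent} if all sufficiently long products of its elements vanish.

\section{Deciding dead-beat stabilizability by causal feedback}
\label{sec:causal}

We state the main result first. Subsection~\ref{sub:sets} gives two facts about unions of subspaces, Subsection~\ref{sub:window} reduces output feedback to a problem with a measured state, and Subsection~\ref{sub:proof} completes the proof.

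\begin{theorem}
\label{thm:main}
There is an algorithm which, given a plant \eqref{eq:plant} with rational matrices, an automaton $\graph$ and a map $h$, decides whether a dead-beat causal controller exists.

If one exists, the algorithm returns integers $L,T$ and a controller with settling time $T$ of the following form. The input is zero for $t<L$. For $t\ge L$ it is a linear function of
\begin{equation}
z_t=(y_{t-L},u_{t-L},\dots,y_{t-1},u_{t-1},y_t),
\label{eq:window}
\end{equation}
taken from a finite list of rational gains. The gain is selected by linear equality tests on $z_t$ and by a memory variable with finitely many values. The closed loop is bounded: $\|x_t\|\le c\|x_0\|$ for some constant $c$.
\end{theorem}

No assumption is made on the invertibility of the matrices, on dwell times, or on the possibility of identifying the modes.

\begin{definition}
A subset of $\R^d$ is \emph{constructible} if it is obtained from finitely many linear subspaces, defined by rational equations, by unions, intersections and complements.
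\end{definition}

\begin{definition}
A set $W\subseteq\R^d$ is \emph{generically additive} if $0\in W$ and, for all $z,\tilde z\in W$, we have $z+\lambda\tilde z\in W$ for all but finitely many $\lambda\in\R$.
\end{definition}

The set found in Example~\ref{ex:notsubspace} has both properties.

\subsection{Two lemmas on constructible sets}
\label{sub:sets}

The first lemma is a standard elimination of quantifiers (compare \cite{Sontag}). We include the proof because it also provides the gains.

\begin{lemma}
\label{lem:projection}
Inclusion between constructible sets is decidable. Let $D\subseteq\R^d\times\R^m$ be constructible and let $\pi(z,u)=z$. Then $\pi D$ is constructible and computable. Moreover, one can compute a finite list of rational matrices such that, for every nonzero $z\in\pi D$, some $K$ in the list satisfies $(z,Kz)\in D$.
\end{lemma}

\begin{proof}
A constructible set can be written effectively as a finite union of cells $Z\setminus(Z_1\cup\dots\cup Z_s)$, where the $Z_i\subseteq Z$ are subspaces. A cell is empty exactly when some $Z_i$ equals $Z$. Hence emptiness and inclusion are decidable.

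For the rest we may assume that $D$ is one cell. For a subspace $Y$, put $Y^0=\{u:(0,u)\in Y\}$. Choose a rational $K_0$ with $(z,K_0z)\in Z$ for all $z\in\pi Z$. The fiber of $Z$ above such a $z$ is $K_0z+Z^0$. If $Z_i^0=Z^0$, then $Z_i$ contains this whole fiber when $z\in\pi Z_i$, and misses it otherwise. If $Z_i^0\neq Z^0$, then $Z_i$ meets the fiber in a subset of an affine hyperplane of the fiber.

Let $b_1,\dots,b_a$ be a rational basis of $Z^0$, and put $b(j)=jb_1+j^2b_2+\dots+j^ab_a$. For $\gamma\ne0$, an affine hyperplane of the fiber contains $K_0z+\gamma b(j)$ for at most $a$ values of $j$. Some $j\in\{1,\dots,sa+1\}$ therefore avoids all the $Z_i$ with $Z_i^0\ne Z^0$. It follows that
\[
\pi D=\pi Z\setminus\bigcup_{i:\,Z_i^0=Z^0}\pi Z_i .
\]
When $z\ne0$, we can take for $\gamma$ a nonzero coordinate of $z$. The matrices $K_0+b(j)\eb_k^\top$, with $1\le j\le sa+1$ and $1\le k\le d$, form the required list.
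\end{proof}

An increasing chain of constructible sets need not stop, since one can add a new line at every step. Generic additivity rules this out.

\begin{lemma}[Ascending chain condition]
\label{lem:acc}
Every increasing sequence $W_0\subseteq W_1\subseteq\cdots$ of constructible, generically additive subsets of $\R^d$ is eventually constant.
\end{lemma}

\begin{proof}
We start with a property of a single set.

\emph{Claim: Let $W$ be constructible and generically additive, and let $Z$ be a subspace spanned by $W\cap Z$. Then $Z\setminus W$ lies in a finite union of proper subspaces of $Z$.}

Take the subspaces used to describe $W$, discard those that contain $Z$, and intersect the others with $Z$. This gives proper subspaces $Z_1,\dots,Z_s$ of $Z$. Membership in $W$ is constant on $Z\setminus(Z_1\cup\dots\cup Z_s)$, so it is enough to find one point of $W$ in this set.

Start from $z=0$. Suppose that $z\in W\cap Z$ avoids $Z_1,\dots,Z_{j-1}$. Since $W\cap Z$ spans $Z$, it contains some $\tilde z\notin Z_j$. For each $i\le j$, one of $z,\tilde z$ is outside $Z_i$, so $z+\lambda\tilde z\in Z_i$ for at most one $\lambda$. By generic additivity, some $z+\lambda\tilde z$ lies in $W\cap Z$ and avoids $Z_1,\dots,Z_j$. After $s$ such steps the Claim is proved.

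We now show, by induction on $\dim Z$, that $W_k\cap Z$ is eventually constant for every subspace $Z$. The case $Z=\{0\}$ is trivial. The spans of the sets $W_k\cap Z$ increase, so they equal a fixed subspace $X$ for all $k\ge k_0$.

If $X\neq Z$, then $W_k\cap Z=W_k\cap X$ for all $k$, and the induction hypothesis applies. If $X=Z$, the Claim gives proper subspaces $Z_1,\dots,Z_s$ of $Z$ that cover $Z\setminus W_{k_0}$. After step $k_0$, new points of $Z$ can appear only in these subspaces. By the induction hypothesis, each of the finitely many sequences $W_k\cap Z_i$ is eventually constant, and hence so is $W_k\cap Z$.
\end{proof}

\subsection{Reduction to a measured state}
\label{sub:window}

\begin{definition}
An integer $L\ge1$ is a \emph{reconstruction index} if, along every path of length $L$, every free response with $y_0=\dots=y_{L-1}=0$ has $x_L=0$.
\end{definition}

The next lemma is a variant of the decidability of pathwise observability \cite{BE03}. Its proof uses descending chains of unions of subspaces, as in \cite{LYY}.

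\begin{lemma}
\label{lem:index}
The settling time of any dead-beat causal controller is a reconstruction index. One can decide whether a reconstruction index exists, and compute one if it does.
\end{lemma}

\begin{proof}
Let $T$ be a settling time. Fix a path of length $T$ and a state $x$ whose free response along it has zero outputs. Run the closed loop along this path from $x$ and from $0$. By induction on $t<T$, both runs have the same outputs and the same inputs. Their difference is thus the free response from $x$, and it vanishes at time $T$.

For the second statement, put $U_0(w)=\R^n$ for every node $w$, and
\begin{equation}
U_{k+1}(w)=\bigcup_{e\text{ from }v\text{ to }w}A_e\big(U_k(v)\cap\ker C_e\big).
\label{eq:U}
\end{equation}
Then $U_k(w)$ is the set of final states of the free responses with zero outputs along the paths of length $k$ ending at $w$. These sets are finite unions of subspaces, and they decrease with $k$. A decreasing sequence of algebraic sets is eventually constant, by Hilbert's basis theorem. Hence there is a step at which no $U_k(w)$ changes, and by \eqref{eq:U} none changes afterwards. An index exists if and only if the final sets are all $\{0\}$, in which case the number of that step is an index.
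\end{proof}

From now on $L$ is a reconstruction index. Let $Q$ be the set of paths of length $L+1$. We write $q\to q'$ if $q'$ is obtained from $q$ by deleting its first edge and appending an edge, and we let $h(q)$ be the symbol of the last edge of $q$. For a trajectory following the edges $e_0,e_1,\dots$ and for $t\ge L$, put $q_t=(e_{t-L},\dots,e_t)$. Let $z_t\in\R^d$ be the window \eqref{eq:window}.

For a fixed $q_t$, both $z_t$ and $x_t$ are linear functions of $(x_{t-L},u_{t-L},\dots,u_{t-1})$. By the definition of $L$, the second function vanishes on the kernel of the first. Hence $x_t$ is a linear function of $z_t$, and $y_{t+1}$ is a linear function of $(z_t,u_t)$ once $q_{t+1}$ is fixed too. We can therefore compute rational matrices such that, along every trajectory,
\begin{equation}
x_t=R_{q_t}z_t,\qquad z_{t+1}=\Phi_{q_tq_{t+1}}z_t+\Psi_{q_tq_{t+1}}u_t .
\label{eq:reduced}
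\end{equation}

The controller knows $z_t$ but not $q_t$. As is usual in games of incomplete information \cite{Reif}, we keep track of a nonempty set $S\subseteq Q$ of possible values of $q_t$. If the input $u$ is applied at $z$, and the window $z'$ and the symbol $\eta$ are observed next, this set becomes
\[
\Post(S,z,u,z',\eta)=\big\{q'\in Q:\ h(q')=\eta,\ \text{and}\ \Phi_{qq'}z+\Psi_{qq'}u=z'\ \text{for some $q\in S$ with $q\to q'$}\big\}.
\]
We define the \emph{winning sets} recursively, starting from $W_0(S)=\{0\}$. Let $D_k(S)$ be the set of pairs $(z,u)$ such that, for all $q\in S$ and all $q\to q'$,
\begin{equation}
z':=\Phi_{qq'}z+\Psi_{qq'}u\quad\text{belongs to}\quad W_k\big(\Post(S,z,u,z',h(q'))\big),
\label{eq:D}
\end{equation}
and put
\begin{equation}
W_{k+1}(S)=\{z:\ (z,u)\in D_k(S)\text{ for some }u\}.
\label{eq:W}
\end{equation}

For fixed $q,q'$ and $S'$, the condition that the set $\Post$ in \eqref{eq:D} equals $S'$ is a Boolean combination of linear equations in $(z,u)$. By Lemma~\ref{lem:projection}, all the sets $D_k(S)$ and $W_k(S)$ are thus constructible and computable. Taking $u=0$ shows that $W_0(S)\subseteq W_1(S)$, and induction gives $W_k(S)\subseteq W_{k+1}(S)$.

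\subsection{The proof of Theorem~\ref{thm:main}}
\label{sub:proof}

We must show that the recursion \eqref{eq:W} stops. The idea is to write a strategy as a function of the hidden path rather than of the observations. In this form strategies can be added.

A \emph{walk} of length $j$ from $S$ is a sequence $\omega=(q_0,\dots,q_j)$ with $q_0\in S$ and $q_{i}\to q_{i+1}$ for all $i<j$.

\begin{definition}
A \emph{plan} of depth $k$ at $(S,z)$ assigns an input $u_\omega$ to every walk $\omega$ from $S$ of length less than $k$. It determines vectors $z_\omega$ by
\[
z_{(q_0)}=z,\qquad z_{(\omega,q')}=\Phi_{qq'}z_\omega+\Psi_{qq'}u_\omega\quad\text{when $\omega$ ends at $q$}.
\]
The \emph{trace} of $(q_0,\dots,q_j)$ is the list of pairs $\big(z_{(q_0,\dots,q_i)},h(q_i)\big)$ for $1\le i\le j$. The plan is \emph{admissible} if walks with equal traces receive equal inputs, and $z_\omega=0$ for every walk of length $k$.
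\end{definition}

\begin{lemma}
\label{lem:plans}
We have $z\in W_k(S)$ if and only if there is an admissible plan of depth $k$ at $(S,z)$.
\end{lemma}

\begin{proof}
For $k=0$, both conditions say that $z=0$. Assume the result for $k$ and consider depth $k+1$. The walks of length $0$ have the empty trace, so they must receive a common input $u$. Given $u$, sort the walks $(q_0,q_1)$ into groups according to their trace $(z',\eta)$. The endpoints of a group form the set $S'=\Post(S,z,u,z',\eta)$. Two longer walks can have equal traces only if they begin in the same group.

Suppose that $(z,u)\in D_k(S)$. For each group, choose an admissible plan of depth $k$ at $(S',z')$. For $j\ge1$, give to $(q_0,\dots,q_j)$ the input that the plan of the group of $(q_0,q_1)$ gives to $(q_1,\dots,q_j)$. The resulting plan of depth $k+1$ is admissible.

Conversely, take an admissible plan of depth $k+1$ and a group. For every $q_1\in S'$, choose one $q_0$ such that $(q_0,q_1)$ is in the group, and give to $(q_1,\dots,q_j)$ the input of $(q_0,q_1,\dots,q_j)$. This is an admissible plan of depth $k$ at $(S',z')$, so $z'\in W_k(S')$. As this holds for every group, $(z,u)\in D_k(S)$.
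\end{proof}

\begin{proposition}[Generic superposition]
\label{prop:super}
Every set $W_k(S)$ is generically additive. Consequently, there is a $k_*$ such that $W_{k}(S)=W_{k_*}(S)$ for all $k\ge k_*$ and all $S$.
\end{proposition}

\begin{proof}
We know that $0\in W_k(S)$. Let $(u_\omega)$ and $(\tilde u_\omega)$ be admissible plans of depth $k$ at $(S,z)$ and $(S,\tilde z)$. The plan $(u_\omega+\lambda\tilde u_\omega)$ at $(S,z+\lambda\tilde z)$ produces the vectors $z_\omega+\lambda\tilde z_\omega$, which vanish on walks of length $k$.

Consider two walks of the same length that carry the same symbols. Let $\delta$ and $\tilde\delta$ be the differences between their lists of vectors under the first and the second plan. Under the combined plan, the difference is $\delta+\lambda\tilde\delta$. Unless $\delta=\tilde\delta=0$, it vanishes for at most one value of $\lambda$. There are finitely many pairs of walks, so we can discard all such values.

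For every remaining $\lambda$, two walks with equal traces under the combined plan have equal traces under both original plans. They therefore receive equal inputs. The combined plan is admissible, and $z+\lambda\tilde z\in W_k(S)$ by Lemma~\ref{lem:plans}.

The last statement follows from Lemma~\ref{lem:acc}, because there are finitely many sets $S$.
\end{proof}

Write $W_*(S)=W_{k_*}(S)$. For $q\in Q$, let $Y_q$ be the subspace of the windows $z_L$ of the free responses along $q$. For a word $\theta$ of $L+1$ symbols, put
\[
S(z,\theta)=\{q\in Q:\ z\in Y_q\text{ and the edges of $q$ carry the symbols }\theta\}.
\]

\begin{proposition}
\label{prop:criterion}
Let $L$ be a reconstruction index. A dead-beat causal controller exists if and only if
\begin{equation}
z\in W_*\big(S(z,\theta)\big)\quad\text{for all $z,\theta$ such that }S(z,\theta)\neq\emptyset .
\label{eq:criterion}
\end{equation}
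In that case there is a controller of the form described in Theorem~\ref{thm:main}, with $T=L+k_*$.
\end{proposition}

\begin{proof}
Let $\kappa$ be a controller with settling time $T$, and fix $z,\theta$ with $S=S(z,\theta)\ne\emptyset$. For each $q\in S$, choose an initial state whose free response along $q$ has $z_L=z$. A walk starting at $q$ describes a path of $\graph$ that extends $q$. Run the plant along that path from the chosen state, with zero input before time $L$, and start $\kappa$ afresh at time $L$. This is legitimate, since a suffix of an accepted sequence is accepted.

For a walk $\omega$ of length $j$, let $u_\omega$ be the input applied at time $L+j$. By \eqref{eq:reduced}, $z_\omega$ is the window at that time. The data received by $\kappa$ at time $L$ are contained in $(z,\theta)$, and its later data are contained in the trace of $\omega$. So equal traces give equal inputs. From time $L+T$ on, the state, the input and the output are zero. Hence the window is zero at time $2L+T$. We have built an admissible plan of depth $L+T$, and $z\in W_*(S)$.

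Conversely, assume \eqref{eq:criterion}. Apply the zero input before time $L$, and let $\theta$ be the symbols observed up to time $L$. Define the memory variable by
\[
S_L=S(z_L,\theta),\qquad S_{t+1}=\Post\big(S_t,z_t,u_t,z_{t+1},h(\sigma(t+1))\big).
\]
By \eqref{eq:reduced}, we always have $q_t\in S_t$. By \eqref{eq:criterion}, $z_L\in W_{k_*}(S_L)$.

If $z_t\ne0$, let $k\geq1$ be the least integer with $z_t\in W_k(S_t)$. Lemma~\ref{lem:projection} provides a finite list of gains for $D_{k-1}(S_t)$. Apply $u_t=Kz_t$, where $K$ is the first gain in this list with $(z_t,Kz_t)\in D_{k-1}(S_t)$. Then $z_{t+1}\in W_{k-1}(S_{t+1})$. If $z_t=0$, apply $u_t=0$, so that $z_{t+1}=0$.

We obtain $z_t=0$, and hence $x_t=0$, for all $t\ge L+k_*$. Before that time, every step applies one of finitely many linear maps to the past data. This gives the bound $\|x_t\|\le c\|x_0\|$.
\end{proof}

\begin{algorithm}[ht]
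\caption{Deciding dead-beat stabilizability by causal feedback}
\label{alg:main}
\begin{algorithmic}
\State Iterate \eqref{eq:U} until no set changes.
\If{one of the final sets differs from $\{0\}$}
\State Return False \Comment{there is no reconstruction index}
\EndIf
\State Take a reconstruction index $L$ and compute the matrices in \eqref{eq:reduced}.
\State Iterate \eqref{eq:W}, for all nonempty $S\subseteq Q$, until no set changes.
\For{all words $\theta$ and all nonempty $S\subseteq Q$}
\If{$\{z:S(z,\theta)=S\}\not\subseteq W_*(S)$}
\State Return False
\EndIf
\EndFor
\State Return True and the controller of Proposition~\ref{prop:criterion}
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Algorithm~\ref{alg:main}. All the sets involved are constructible, so every step is effective by Lemma~\ref{lem:projection}. The first iteration stops by Lemma~\ref{lem:index}, and the second stops by Proposition~\ref{prop:super}. Once a step of \eqref{eq:W} changes no set, no later step does, so the sets obtained are the $W_*(S)$. The answer is correct by Lemma~\ref{lem:index} and Proposition~\ref{prop:criterion}.
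\end{proof}

\begin{remark}
We do not claim any bound on the running time of Algorithm~\ref{alg:main}. The controller relies on exact equality tests, so it is in general discontinuous, and we make no claim about its behavior under measurement noise.
\end{remark}

\section{Mode-independent linear controllers}
\label{sec:linear}

A linear controller has to use the same gains under all hypotheses on the hidden modes. The sum of two linear dead-beat controllers is in general not dead-beat, and Section~\ref{sec:causal} gives no way to keep the gains common. We show that this requirement is strong enough to encode undecidable problems.

\subsection{Time-varying controllers}

We use the matrix mortality problem, which Paterson proved undecidable \cite{Paterson}, in the following form \cite{CHHN}. For $\mu=15$, no algorithm decides, given two integer $\mu\times\mu$ matrices $M_0,M_1$, whether some product $M_{c_H}\cdots M_{c_1}$ with $c_i\in\{0,1\}$ is zero.

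\begin{theorem}
\label{thm:ltv}
There are integers $n,N$ such that the existence of a dead-beat LTV controller is undecidable for integer plants with $n$ states, $N$ modes, one input, one output and arbitrary switching. The same holds for every subclass of the LTV controllers that contains the laws $u_t=k_ty_t$ in which $k_t\in\{0,1\}$ and only finitely many $k_t$ are nonzero.
\end{theorem}

In the reduction, the gain selects $M_0$ or $M_1$. If the controller does anything else, the switching sequence can detect it and restart the computation.

\begin{proof}
\emph{Routines.} A routine lasts $\mu$ steps. It starts from a vector $x\in\R^\mu$, emits scalars $y^{(1)},\dots,y^{(\mu)}$, receives scalars $u^{(1)},\dots,u^{(\mu)}$, and ends with a vector $x'$. We write $y$ and $u$ for these two lists, seen as vectors. There are three kinds of routines, where $i,j\in\{1,\dots,\mu\}$.
\begin{itemize}
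\item \textsc{Run}: $y=x$ and $x'=M_0x+(M_1-M_0)u$.
\item \textsc{Test}$(a,b,i,j)$: $y=x^{(j)}a$ and $x'=(b^\top u)\,\eb_i$. Here $a\in\{0,\eb_1,\dots,\eb_\mu,\one\}$, and $b$ ranges over a fixed integer basis of $a^\perp$.
\item \textsc{Square}$(i,j)$: $y^{(1)}=x^{(j)}$, $y^{(2)}=u^{(1)}$, the other outputs are zero, and $x'=(u^{(2)}-u^{(1)})\,\eb_i$.
\end{itemize}
Each routine is carried out by $\mu$ linear steps on a state $(x,w)\in\R^{2\mu}$. Step $s<\mu$ stores its input in $w^{(s)}$, and step $\mu$ produces the state $(x',0)$. The initial value of $w$ is never read.

Observe what happens when $u=ky$ with $k\in\{0,1\}$. Then \textsc{Run} gives $x'=M_kx$, and every other routine gives $x'=0$.

\emph{The plant.} Form a graph with a root and, for each routine, a cycle of length $\mu$ through the root. The cycles are otherwise disjoint, and the $s$th edge $e$ of a cycle carries the matrices $(A_e,B_e,C_e)$ of step $s$ of its routine.

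We pass to arbitrary switching by the lift of Kozyakin and of Wang et al.\ (see \cite{Koz} and \cite[Section 2.3]{PMJ}). The state has one block $X^v\in\R^{2\mu}$ for each node $v$, and there is one mode for each edge. In the mode of an edge $e$ from $v$ to $v'$, the output is $C_eX^v$. The new block at $v'$ is $A_eX^v+B_eu$, and all other new blocks are zero. The numbers of states and modes do not depend on $M_0,M_1$.

\emph{A zero product gives a controller.} Suppose that $M_{c_H}\cdots M_{c_1}=0$. For each $\varphi\in\{0,\dots,\mu-1\}$, reserve an interval of $\mu H$ steps that starts at a time congruent to $\varphi$ modulo $\mu$. Take these intervals disjoint. In each of them, let $k_t$ equal $c_1$ for $\mu$ steps, then $c_2$ for $\mu$ steps, and so on. Put $k_t=0$ elsewhere, and apply $u_t=k_ty_t$.

If two consecutive modes are not consecutive edges of the graph, then the second one reads a zero block. The output, the input and the next state are then zero, and the state stays zero. So we only need to consider switching sequences that follow a path. Such a path is at the root at all times congruent to some $\varphi$. During the interval reserved for $\varphi$, it performs $H$ whole routines. By the observation above, the state is zero at the end of that interval.

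\emph{Without a zero product there is no controller.} Suppose that no product is zero, and fix an LTV controller and an integer $H$. We build a trajectory that starts at the root, performs $H$ routines and ends at a nonzero state.

During the routine numbered $g\in\{0,\dots,H-1\}$, the inputs satisfy
\[
u=\mathbf K_g\,y+r .
\]
The lower triangular matrix $\mathbf K_g$ depends only on the controller and on $g$. The vector $r$ depends on earlier outputs, but not on which routine is chosen now. Define matrices $\Pi_g$ backwards by $\Pi_H=I$ and
\[
\Pi_g=\begin{cases}\Pi_{g+1}M_k&\text{if }\mathbf K_g=kI\text{ with }k\in\{0,1\},\\ I&\text{otherwise.}\end{cases}
\]
All these matrices are nonzero. We maintain the property $\Pi_gx\neq0$ for the vector $x$ at the start of routine $g$. It holds for $g=0$ by the choice of the initial state.

Assume it for $g$. Pick $j$ with $x^{(j)}\ne0$ and $i$ with $\Pi_{g+1}\eb_i\neq0$. There are four cases.
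\begin{enumerate}
\item If $r\neq0$, use \textsc{Test} with $a=0$ and $b^\top r\neq0$.
\item If $r=0$ and $\mathbf K_g$ is not a multiple of $I$, then some $a\in\{\eb_1,\dots,\eb_\mu,\one\}$ is not an eigenvector of $\mathbf K_g$. Use \textsc{Test} with this $a$ and with $b^\top\mathbf K_ga\ne0$.
\item If $r=0$ and $\mathbf K_g=kI$ with $k\notin\{0,1\}$, use \textsc{Square}. It gives $x'=(k^2-k)x^{(j)}\eb_i$.
\item If $r=0$ and $\mathbf K_g=kI$ with $k\in\{0,1\}$, use \textsc{Run}. It gives $\Pi_{g+1}x'=\Pi_gx$.
\end{enumerate}
In the first three cases $x'$ is a nonzero multiple of $\eb_i$. So $\Pi_{g+1}x'\neq0$ in all cases, and the state is nonzero at time $\mu H$. Since $H$ is arbitrary, the controller is not dead-beat.
\end{proof}

\subsection{Time-invariant controllers under constrained switching}

\begin{theorem}
\label{thm:lti}
There are an automaton $\graph$ and integers $n,m$ such that the existence of a dead-beat LTI controller is undecidable for integer plants constrained by $\graph$, with $n$ states, $m$ inputs and $m$ outputs.

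It is also undecidable, for a fixed number of integer LTI plants of fixed dimensions, whether one LTI controller is dead-beat for each of them.
\end{theorem}

The unknowns in this reduction are the impulse responses of the controller, viewed as polynomials in $\zeta$. We say that a polynomial matrix $\cK(\zeta)$ with real coefficients \emph{settles} the LTI plant $(A,B,C)$ if
\begin{equation}
\det\big(I-\zeta A-\zeta B\,\cK(\zeta)\,C\big)\equiv1 .
\label{eq:settles}
\end{equation}

\begin{lemma}
\label{lem:simul}
There are integers $s,n_0,m$ such that no algorithm decides, given $s$ integer LTI plants with $n_0$ states, $m$ inputs and $m$ outputs, whether one polynomial matrix settles them all.
\end{lemma}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is a fixed integer polynomial $F(a,k_1,\dots,k_r)$ for which it is undecidable, given an integer $a\ge0$, whether $F(a,\cdot)$ has an integer zero.

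We transfer this problem to $\R[\zeta]$ by Denef's method \cite{Denef}. The values $Y(1)$ taken by the solutions $X,Y\in\R[\zeta]$ of
\begin{equation}
X^2-(\zeta^2-1)Y^2=1
\label{eq:pell}
\end{equation}
are exactly the integers. To see this, put $\zeta=(\beta+\beta^{-1})/2$ and $f(\beta)=X+Y(\beta-\beta^{-1})/2$. Equation \eqref{eq:pell} says that $f(\beta)f(\beta^{-1})=1$. A Laurent polynomial with this property is $\pm\beta^k$ with $k\in\Z$. Hence $Y=\pm(\beta^k-\beta^{-k})/(\beta-\beta^{-1})$ and $Y(1)=\pm k$. Every $k$ occurs, with $X$ and $Y$ Chebyshev polynomials up to sign.

It follows that $F(a,\cdot)$ has an integer zero if and only if the system
\[
X_i^2-(\zeta^2-1)Y_i^2=1\quad(1\le i\le r),\qquad F(a,Y_1,\dots,Y_r)=(\zeta-1)Z
\]
has a solution in $\R[\zeta]$. Introduce new unknowns for copies and intermediate results, and rename all unknowns $X_0,\dots,X_{m-1}$. The system then consists of equations of three types:
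\[
X_0=-1;\qquad \sum_j\alpha_j(\zeta)X_j=0\ \text{ with }\alpha_j\in\Z[\zeta];\qquad X_iX_j=X_k\ \text{ with $0,i,j,k$ distinct}.
\]
The numbers of unknowns and equations, and a bound on the degrees of the $\alpha_j$, can be taken independent of $a$.

We index the inputs and outputs by $0,\dots,m-1$, and we choose plants that force $\cK=\diag(X_0,\dots,X_{m-1})$ and impose these equations. For the plant $A=1$, $B=\eb_0^\top$, $C=\eb_0$, condition \eqref{eq:settles} reads $1-\zeta-\zeta\cK_{00}=1$. This is $\cK_{00}=-1$.

Next, any integer polynomial matrix $\cP$ with $\cP(0)=0$ can be written as $\zeta C(I-\zeta A)^{-1}B$ with integer matrices and $A$ nilpotent, by using a shift register. For this plant, condition \eqref{eq:settles} reads $\det(I-\cP\cK)\equiv1$. We use the following choices of $\cP$.
\begin{itemize}
\item For $i\ne j$, the choice $\cP=\zeta E_{ij}$ gives the determinant $1-\zeta\cK_{ji}$. These plants force $\cK$ to be diagonal. Call its diagonal entries $X_j$.
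\item For a linear equation with coefficient vector $\alpha$, the choice $\cP=\zeta\alpha\one^\top$ gives $1-\zeta\sum_j\alpha_jX_j$.
\item For a product, take $\cP=\zeta(E_{0i}+E_{ij}+E_{j0}+E_{0k})-\zeta^2E_{k0}$. We expand the determinant over cycles, as in Valiant's encoding of formulas \cite{Val}. The directed graph of $\cP\cK$ has two simple cycles, of weights $\zeta^3X_0X_iX_j$ and $-\zeta^3X_0X_k$, and they share the vertex $0$. The determinant is therefore
\[
1-\zeta^3X_0(X_iX_j-X_k)=1+\zeta^3(X_iX_j-X_k).
\]
\end{itemize}
A matrix $\cK$ thus settles all these plants if and only if it is diagonal and its entries solve the system. Padding the plants with zeros gives them a common dimension $n_0$ and leaves the determinants unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lti}]
Let $(A_\varphi,B_\varphi,C_\varphi)$, for $1\le\varphi\le s$, be an instance of the problem in Lemma~\ref{lem:simul}.

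\emph{The statement on LTI plants.} Add the plant whose three matrices are zero. A controller \eqref{eq:lti} is dead-beat for it if and only if $A_c$ is nilpotent. In that case $\cK=D_c+\zeta C_c(I-\zeta A_c)^{-1}B_c$ is a polynomial, and every polynomial matrix arises in this way. If $\cA$ is the closed-loop matrix with the plant $(A,B,C)$, a Schur complement shows that $\det(I-\zeta\cA)$ equals the determinant in \eqref{eq:settles}. So $\cA$ is nilpotent exactly when $\cK$ settles the plant. Lemma~\ref{lem:simul} gives the second statement of the theorem.

\emph{The switching plant.} Put $\tau=s+1$. The automaton has nodes $0,\dots,s$, which we call phases, and every edge goes from a phase to the next one modulo $\tau$. The state consists of vectors $x^\varphi\in\R^{n_0}$ and $w^\varphi\in\R^m$ for $1\le\varphi\le s$. Let $w\in\R^{sm}$ collect the $w^\varphi$.
\begin{itemize}
\item One edge leaves each phase $\varphi\geq1$. In its mode, the output is $C_\varphi x^\varphi$, the vector $x^\varphi$ is replaced by $A_\varphi x^\varphi+B_\varphi u$, and $w^\varphi$ is replaced by $u$. The rest of the state is unchanged.
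\item Phase $0$ has one outgoing edge for each $m\times sm$ matrix $\Delta$ that is zero or a matrix unit $E_{ij}$. In its mode, the output is $\Delta w$ and the state is unchanged.
\end{itemize}
The automaton and the dimensions are fixed. We show that a dead-beat LTI controller exists if and only if one polynomial matrix settles the $s$ plants.

\emph{From a polynomial to a controller.} Suppose that $\cK=\sum_{j=0}^gK_j\zeta^j$ settles all the plants. Apply $u_t=\sum_jK_jy_{t-\tau j}$, realized by a shift register. This controller treats the phases separately.

Fix $\varphi\ge1$, and let $\hat x(\zeta)$ be the generating series of the values of $x^\varphi$ at the successive visits to phase $\varphi$. Whatever the initial contents of the register, $(I-\zeta A_\varphi-\zeta B_\varphi\cK C_\varphi)\hat x$ is a polynomial of degree at most $g$. By \eqref{eq:settles}, the matrix on the left has a polynomial inverse, so $\hat x$ is a polynomial of bounded degree.

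After a bounded time, the vectors $x^\varphi$ are thus zero, and so are the outputs and inputs at all nonzero phases. One period later $w$ is zero. From then on the output at phase $0$ is zero as well, and the register empties. The closed loop is dead-beat stable.

\emph{From a controller to a polynomial.} Suppose that \eqref{eq:lti} is dead-beat, and start at phase $0$. For the moment, replace the output at time $\tau j$ by an external signal $d_j$. The closed-loop state $\chi_j$ and the vector $w_j$ at that time satisfy equations of the form
\[
\chi_{j+1}=\Gamma\chi_j+\Xi d_j,\qquad w_j=\Lambda\chi_j .
\]
Always choosing the same $\Delta$ amounts to setting $d_j=\Delta w_j$. Hence $\Gamma+\Xi\Delta\Lambda$ is nilpotent for every allowed $\Delta$, including $\Delta=0$. With $\mathcal N=\zeta\Lambda(I-\zeta\Gamma)^{-1}\Xi$, we obtain
\[
1=\det\big(I-\zeta\Gamma-\zeta\Xi E_{ij}\Lambda\big)=\det(I-E_{ij}\mathcal N)=1-\mathcal N_{ji}.
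\]
Thus $\mathcal N=0$.

Take $\chi_0=0$, any $d_0$, and $d_j=0$ for $j\geq1$. Since $\mathcal N=0$, all $w_j$ vanish, so the input is zero at every nonzero phase. The vectors $x^\varphi$ therefore stay zero, and $y_t=0$ for all $t>0$. It follows that $u_t=J_td_0$, where $J_0=D_c$ and $J_t=C_cA_c^{t-1}B_c$ form the impulse response of the controller. So $J_t=0$ unless $\tau$ divides $t$. Since $\Gamma$ is nilpotent, we also have $J_t=0$ for large $t$. Define the polynomial $\cK=\sum_jJ_{\tau j}\zeta^j$.

Finally, run the true closed loop with $\Delta=0$, $\xi_0=0$ and an arbitrary initial value $x$ of $x^\varphi$. The generating series defined above satisfies
\[
(I-\zeta A_\varphi-\zeta B_\varphi\cK C_\varphi)\,\hat x=x,
\]
and it is a polynomial because the closed loop is dead-beat stable. As $x$ is arbitrary, the matrix on the left has a polynomial inverse. Its determinant is then constant, and it equals $1$ at $\zeta=0$. So $\cK$ settles every plant.
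\end{proof}

\begin{remark}
For a given order, Theorem~\ref{thm:pmj} expresses the existence of a dead-beat LTI controller as a finite system of polynomial equations over $\R$, which is decidable. Theorem~\ref{thm:lti} therefore implies that the least order of such a controller, when one exists, is not bounded by any computable function of the plant.
\end{remark}

\subsection{Time-invariant controllers under arbitrary switching}

The constraint on the switching is essential in Theorem~\ref{thm:lti}. Without it, the order can be bounded.

\begin{theorem}
\label{thm:arb}
Consider a plant \eqref{eq:plant} under arbitrary switching, and put
\[
\nu=(n+\ell)\big((n+m)(n+\ell)+1\big).
\]
If a dead-beat LTI controller exists, then there is one of order at most $\nu$. For rational plants, its existence can be decided in polynomial space.
\end{theorem}

The proof describes controllers through their closed-loop responses, following the system level parametrization of Wang, Matni and Doyle \cite{WMD}.

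\begin{proof}
Take a dead-beat controller \eqref{eq:lti}. We will replace $(A_c,B_c,C_c)$ and keep $D_c$. Put
\[
\cA_0=\diag(0_{n\times n},A_c),\quad \cB=\diag(I_n,B_c),\quad \cC=\diag(I_n,C_c),\quad
\Theta_i=\begin{pmatrix}A_i+B_iD_cC_i&B_i\\ C_i&0\end{pmatrix}.
\]
The closed-loop matrices are $\cA_i=\cA_0+\cB\Theta_i\cC$, for $1\le i\le N$. Let $\Delta_i=\Theta_i-\Theta_1$ and
\[
\cM(\zeta)=\cC(I-\zeta\cA_1)^{-1}\cB=\sum_{k\ge0}M_k\zeta^k .
\]

\emph{Claim 1: A controller is dead-beat if and only if the matrix $\cA_1$ and the set $\{\Delta_iM_k\}_{i,k}$ are both nilpotent.}

The matrices $\cA_1,\dots,\cA_N$ have the same linear span as $\cA_1$ and the $\cB\Delta_i\cC$. So one of these two families is nilpotent exactly when the other is. Suppose that the second family is nilpotent. A long product of matrices $\Delta_i\cC\cA_1^k\cB$ contains a long product from that family, and hence is zero. Conversely, a long product from the second family contains either a high power of $\cA_1$ or many factors $\cB\Delta_i\cC$. In the latter case it contains a long product of matrices $\Delta_iM_k$. This proves Claim 1.

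Let $\cM_0=\cC(I-\zeta\cA_0)^{-1}\cB=\diag\big(I_n,\ C_c(I-\zeta A_c)^{-1}B_c\big)$. The resolvent identity gives
\begin{equation}
\cM=\cM_0(I+\zeta\Theta_1\cM)=(I+\zeta\cM\Theta_1)\cM_0 .
\label{eq:resolvent}
\end{equation}
Taking the first $n$ rows and the first $n$ columns, we obtain
\begin{equation}
\begin{pmatrix}I_n&0\end{pmatrix}\cM=\begin{pmatrix}I_n&0\end{pmatrix}(I+\zeta\Theta_1\cM),\qquad
\cM\begin{pmatrix}I_n\\0\end{pmatrix}=(I+\zeta\cM\Theta_1)\begin{pmatrix}I_n\\0\end{pmatrix}.
\label{eq:sls}
\end{equation}
Since $\cA_1$ is nilpotent, $\cM$ is a polynomial. Let $\mathcal L$ be the linear span of its coefficients, and put $\rho=(n+m)(n+\ell)$.

\emph{Claim 2: The equations \eqref{eq:sls} have a polynomial solution $\cM'$ of degree at most $\rho$ with all its coefficients in $\mathcal L$.}

List the entries of the unknown matrix in a vector $X(\zeta)=\sum_kX_k\zeta^k\in\R[\zeta]^\rho$. The conditions take the form $(P_0+\zeta P_1)X(\zeta)=b$ with constant $P_0,P_1,b$. Equivalently, $P_0X_0=b$ and $P_0X_{k+1}+P_1X_k=0$ for all $k\ge0$. Define subspaces of $\R^\rho$ by
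\[
Z_0=\ker P_1,\qquad Z_{j+1}=\{v:\ P_0v'+P_1v=0\text{ for some }v'\in Z_j\}.
\]
A solution of degree at most $j$ exists if and only if $P_0X_0=b$ for some $X_0\in Z_j$. The $Z_j$ increase and are constant after their first repetition, so $Z_j\subseteq Z_\rho$ for all $j$. Since $\cM$ is a solution, Claim 2 follows.

We now realize $\cM'$. The rational matrix
\[
\cM_0'=\cM'(I+\zeta\Theta_1\cM')^{-1}=(I+\zeta\cM'\Theta_1)^{-1}\cM'
\]
has no pole at $0$. By \eqref{eq:sls}, it has the form $\diag(I_n,\mathcal J)$. Choose a controllable and observable triple with $\mathcal J=C_c'(I-\zeta A_c')^{-1}B_c'$, and use primes for the objects attached to the controller $(A_c',B_c',C_c',D_c)$. Equation \eqref{eq:resolvent} determines the power series $\cM$ from $\cM_0$. The closed-loop response of the new controller is therefore $\cM'$.

The triple $(\cA_0',\cB',\cC')$ is controllable and observable, and static output feedback preserves both properties. Hence $(\cA_1',\cB',\cC')$ is a minimal realization of the polynomial $\cM'$. So $\cA_1'$ is nilpotent, and its size is the rank of the block Hankel matrix of $\cM'$, which is at most $(n+\ell)(\rho+1)=\nu$.

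The coefficients $M_k'$ lie in $\mathcal L$. Thus every product of matrices $\Delta_iM_k'$ is a linear combination of products of the same length of matrices $\Delta_iM_k$, and it vanishes when it is long enough. By Claim 1, the new controller is dead-beat.

By padding with zeros, we may take the order to be exactly $\nu$. We express dead-beat stability by Gurvits' iteration (see \cite[Section 3.1]{PMJ}):
\[
U_0=I,\qquad U_k=\sum_{i=1}^N\cA_i^\top U_{k-1}\cA_i\quad(1\le k\le n+\nu),\qquad U_{n+\nu}=0 .
\]
With the entries of the controller and of the $U_k$ as unknowns, this is a system of polynomial equations of polynomial size. Its solvability over $\R$ can be decided in polynomial space \cite{Canny}.
\end{proof}

\section{Conclusion}

Dead-beat stability of a given constrained switching system can be checked in polynomial time. We have shown that the corresponding design problem is decidable when all causal controllers are allowed, even with hidden modes and output feedback, and that piecewise linear controllers with finite memory then suffice. For mode-independent linear controllers it is undecidable in general, although the time-invariant problem is decidable under arbitrary switching.

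Three questions remain. The first is the complexity of the problem solved by Algorithm~\ref{alg:main}. The second is to determine the automata for which the LTI problem is decidable; the one used in Theorem~\ref{thm:lti} is periodic, and our proof does not cover aperiodic automata. The third is whether decidability survives the addition of unknown inputs, as in left inverters and unknown input observers. Such inputs can cancel the differences between outputs on which Proposition~\ref{prop:super} relies.

\end{document}
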